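\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Rc}{\mathcal{R}}

\begin{document}
\title{The Optimal Communication Rate Region of Two-Round Hierarchical Secure Aggregation with Dropouts and Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal communication rate region of the two-round hierarchical secure aggregation problem of Li, Zhao, Zhang and Caire. In this problem at least $U_0$ relays and at least $V_0$ users per relay survive each round, and up to $T$ users collude with the server or with one relay. Only bounds were known for the second-round relay-to-server rate. We show that the problem is feasible if and only if $T<(U_0-1)V_0$, which corrects the previously stated condition $T<U_0V_0$. In the feasible range the minimum of that rate is $1/(U_0-\lfloor T/V_0\rfloor)$. Unless $V_0$ divides $T$, the two second-round rates cannot be minimized together, and one new inequality describes their tradeoff exactly.

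We also determine the region of per-hop rates in two larger classes of networks: two-hop networks with unequal cluster sizes and survival thresholds, and trees of any depth with one survival threshold per layer. Both results allow several relays to collude with the users. The schemes are explicit, linear and perfectly secure, and they work over every finite field for suitable input lengths. The converse bounds also cover nonlinear schemes.
\end{abstract}

\begin{IEEEkeywords}
Secure aggregation, relay networks, dropouts, collusion, ramp secret sharing.
\end{IEEEkeywords}

\section{Introduction}

Federated learning requires a server to add the updates of many users who wish to keep those updates private. Secure aggregation~\cite{Bonawitz} allows it to do so even when some users leave during the protocol. Zhao and Sun~\cite{ZhaoSun} found the optimal information-theoretic communication rates for two rounds and direct user-to-server links. The users first send masked inputs, and the survivors then send just enough to remove the sum of the masks.

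In hierarchical secure aggregation (HSA), the users reach the server through relays, which must themselves learn nothing. Zhang \emph{et al.}~\cite{ZhangHSA} solved the version without dropouts. Li, Zhao, Zhang and Caire~\cite{Li} introduced the two-round version studied here. There are $U$ relays with $V$ users each. At least $U_0$ relays, and at least $V_0$ users per relay, survive each round. The server must obtain the sum of the inputs of the first-round survivors and nothing else. Security must hold when the server, or one relay, colludes with up to $T$ users.

Write $R_X^{(2)}$ and $R_Y^{(2)}$ for the second-round user-to-relay and relay-to-server rates. The main theorem of~\cite{Li} places the minimum of the latter in the interval
\begin{equation}\label{eq:old}
\frac{1}{U_0-\lfloor T/V_0\rfloor}\le R_Y^{(2),*}\le\frac{1}{U_0-T/V_0}.
\end{equation}
Closing this gap is the first open problem listed there, and heterogeneous networks are another. We determine the whole rate region in the model of~\cite{Li}, and extend the result to unequal clusters and to deeper hierarchies.

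Other work on HSA treats groupwise keys~\cite{Lu}, heterogeneous security requirements~\cite{LiHet}, and collusion among relays and users~\cite{Xu}. Zhang, Sun, Wan and Zhang~\cite{ZhangLS} use nested linear codes in a related one-round problem with replicated data, reliable relays, and a separate collusion threshold in each cluster. These results concern other models and do not settle~\eqref{eq:old}. Our second-round converse is a cut-set bound. Its tightness needs proof, since such bounds are in general not achievable for wiretap networks with unequal capacities or restricted wiretap sets~\cite{Cui}.

Several of our tools are known. Sharing each mask separately and adding the shares is the method of LightSecAgg~\cite{So}, also used in~\cite{Li}. We apply ramp sharing~\cite{Blakley} recursively along a tree, as Benaloh and Leichter~\cite{Benaloh} do for perfect sharing. The use of Gabidulin codes against arbitrary linear observations over a subfield is due to Silva and Kschischang~\cite{Silva}; see also~\cite{Rawat}. Our converse compares two survivor sets, as in~\cite{ZhaoSun,Li}, and our infeasibility proof adapts the simulation argument of~\cite{ZhangHSA}. The new part is the allocation of randomness among the layers, together with the proof that it meets the cut-set bound wherever the colluders are located.

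\subsection{Summary of Contributions}
\begin{itemize}
\item For all parameters in the model of~\cite{Li}, Theorem~\ref{thm:1} gives the four-dimensional rate region. Whenever the problem is feasible, the lower bound in~\eqref{eq:old} is the true minimum. If $V_0\nmid T$, there is a strict tradeoff between the two hops.
\item The problem is feasible exactly when $T<(U_0-1)V_0$. The feasibility claim of~\cite{Li} therefore fails for $(U_0-1)V_0\le T<U_0V_0$.
\item Theorem~\ref{thm:2} gives the region of per-hop rates for two-hop networks with unequal cluster sizes and thresholds, when up to $G$ relays collude with up to $T$ users.
\item Theorem~\ref{thm:3} does the same for trees of any depth in which the nodes of each layer have a common threshold.
\end{itemize}

\section{Problem Statement}\label{sec:model}

We state the model of~\cite{Li} on a layered tree, so that one proof serves all our results. The root is the server $s$, in layer $d\ge2$. The leaves are the users, all in layer $0$, and the other nodes are relays. The children $\ch(a)$ of a node $a$ in layer $j$ lie in layer $j-1$. Every non-leaf node $a$ has a survival threshold $k_a$ with
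\[
1\le k_a\le|\ch(a)|-1 .
\]
Let $\Mc$ be the set of users and $\Mc_a$ the set of users in the subtree rooted at $a$. For a set $\Cc$ of nodes, put $\Mc_\Cc=\bigcup_{a\in\Cc}\Mc_a$. We write $z^+=\max\{z,0\}$.

User $i$ holds an input $W_i\in\mathbb F_q^L$ and a key $Z_i$. The inputs $W=(W_i)_{i\in\Mc}$ are independent and uniform. The keys come from a trusted dealer. They may be correlated in any way, but are jointly independent of $W$. The relays and the server hold no keys. For sets $\Sc,\Tc$ of users, write
\[
\Sigma_\Sc=\sum_{i\in\Sc}W_i,\qquad C_\Tc=(W_\Tc,Z_\Tc)=\{W_i,Z_i\}_{i\in\Tc}.
\]

\subsection{Communication Protocol}

A \emph{pattern} $\pi$ assigns to each non-leaf node $a$ a set $\pi(a)\subseteq\ch(a)$ of at least $k_a$ surviving children. It is \emph{minimal} if $|\pi(a)|=k_a$ for all $a$. A node is \emph{connected} under $\pi$ if it can be reached from $s$ through surviving children, and $\Sc(\pi)$ denotes the set of connected users. A \emph{run} is a pair of patterns $(\pi_1,\pi_2)$ with $\pi_2(a)\subseteq\pi_1(a)$ for all $a$. Put $\Sc^{(1)}=\Sc(\pi_1)$.

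\textbf{1) First round.} Each node $a\ne s$ sends a message $X_a^{(1)}$ to its parent. For a user $i$ this is a function of $(W_i,Z_i)$. For a relay $a$ it is a function of $\{X_b^{(1)}\}_{b\in\pi_1(a)}$, and the function may depend on $\pi_1$ inside the subtree of $a$.

\textbf{2) Second round.} The set $\Sc^{(1)}$ is announced, and all second-round encoding functions may depend on it. Each node $a\ne s$ that is connected under $\pi_1$ sends a message $X_a^{(2)}$ to its parent. For a user $i$ this is a function of $(W_i,Z_i)$. For a relay $a$ it is a function of $\{X_b^{(2)}\}_{b\in\pi_2(a)}$, and the function may depend on $\pi_2$ inside the subtree of $a$. Thus, as in~\cite{Li}, a relay encodes only the messages of the current round.

\subsection{Correctness and Security}

Messages of dropped nodes may arrive late. The observation $O_a$ of a node $a$ therefore consists of all messages sent by its children in both rounds. Fix integers $T\ge0$ and $0\le G\le k_s$. For every run, every set $\Tc$ of at most $T$ users, and every set $\Gc$ of at most $G$ relays, we require
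\begin{align}
\text{[Correctness]}\quad&H\big(\Sigma_{\Sc^{(1)}}\,\big|\,\{X_b^{(1)}\}_{b\in\pi_1(s)},\{X_b^{(2)}\}_{b\in\pi_2(s)}\big)=0,\label{eq:cor}\\
\text{[Server security]}\quad&I\big(W;O_s\,\big|\,\Sigma_{\Sc^{(1)}},C_\Tc\big)=0,\label{eq:ser}\\
\text{[Relay security]}\quad&I\big(W;\{O_a\}_{a\in\Gc}\,\big|\,C_\Tc\big)=0.\label{eq:rel}
\end{align}
When $G=0$, condition~\eqref{eq:rel} is vacuous.

\subsection{Communication Rates and Achievable Region}

The messages sent from layer $j$ in the two rounds have $L_j^{(1)}$ and $L_j^{(2)}$ symbols of $\mathbb F_q$, shorter messages being filled with zeros. The rates are $R_j^{(1)}=L_j^{(1)}/L$ and $R_j^{(2)}=L_j^{(2)}/L$ for $0\le j<d$. A rate tuple is achievable if, for some $L$, a scheme with these rates satisfies \eqref{eq:cor}--\eqref{eq:rel}. The optimal region $\Rc^*$ is the closure of the set of achievable tuples. When $d=2$ we write $R_X$ for $R_0$ and $R_Y$ for $R_1$.

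\begin{remark}\label{rem:model}
The problem of~\cite{Li} is the case $d=2$, $G=1$, with $U$ relays of $V$ users each, $k_s=U_0$, and $k_u=V_0$ for every relay $u$. The relay messages $X_u^{(1)},X_u^{(2)}$ are called $Y_u^{(1)},Y_u^{(2)}$ there.
\end{remark}

\section{Main Results}\label{sec:results}

All three theorems concern the model of Section~\ref{sec:model} and hold for every finite field $\mathbb F_q$.

\begin{theorem}\label{thm:1}
Consider the problem of Remark~\ref{rem:model}, with $1\le U_0<U$ and $1\le V_0<V$. Write $T=tV_0+r$ with integers $t\ge0$ and $0\le r<V_0$. If $T\ge(U_0-1)V_0$, then $\Rc^*=\emptyset$. Otherwise $\Rc^*$ consists of the tuples with $R_X^{(1)}\ge1$, $R_Y^{(1)}\ge1$ and
\begin{gather}
R_X^{(2)}\ge\frac1{U_0V_0-T},\qquad R_Y^{(2)}\ge\frac1{U_0-t},\label{eq:ind}\\
(V_0-r)R_X^{(2)}+(U_0-t-1)R_Y^{(2)}\ge1.\label{eq:mix}
\end{gather}
\end{theorem}

\begin{theorem}[Unequal clusters]\label{thm:2}
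Let $d=2$, with $U$ relays and $k_s=U_0<U$. Let relay $u$ have threshold $k_u$ and any number of users greater than $k_u$. Order the relays so that $k_1\le\dots\le k_U$, and put $P_h=k_1+\dots+k_h$ and $P_0=0$. If $T\ge P_{U_0-G}$, then $\Rc^*=\emptyset$. Otherwise $\Rc^*$ consists of the tuples with $R_X^{(1)}\ge1$, $R_Y^{(1)}\ge1$ and
\begin{equation}\label{eq:het}
(P_h-T)^+R_X^{(2)}+(U_0-h)R_Y^{(2)}\ge1,\qquad h=0,1,\dots,U_0.
\end{equation}
\end{theorem}

\begin{theorem}[Any depth]\label{thm:3}
Let $d\ge2$, and let every node in layer $j\ge1$ have threshold $\kappa_j$ and any number of children greater than $\kappa_j$. Put $K_j=\kappa_1\cdots\kappa_j$ and $K_0=1$. If $T\ge(\kappa_d-G)K_{d-1}$, then $\Rc^*=\emptyset$. Otherwise $\Rc^*$ consists of the tuples with $R_j^{(1)}\ge1$ for all $0\le j<d$ and
\begin{equation}\label{eq:deep}
\sum_{j=0}^{d-1}c_jR_j^{(2)}\ge1\quad\text{for all }c\in\mathbb Z_{\ge0}^d\text{ with }\sum_{j=0}^{d-1}c_jK_j\ge K_d-T.
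\end{equation}
\end{theorem}

Theorem~\ref{thm:1} follows from Theorem~\ref{thm:2} with $G=1$ and $P_h=hV_0$. For $h\le t$, the strongest inequality in~\eqref{eq:het} is the one with $h=t$. For $t+1\le h\le U_0$ the left side is affine in $h$, so only $h=t+1$ and $h=U_0$ matter. These three inequalities are \eqref{eq:ind} and~\eqref{eq:mix}.

We comment on the results.
\begin{itemize}
\item[\emph{1)}] \emph{Tradeoff between the hops.} In Theorem~\ref{thm:1}, the region of pairs $(R_X^{(2)},R_Y^{(2)})$ has the corner points
\[
\Big(\frac1{U_0V_0-T},\ \frac{V_0}{U_0V_0-T}\Big)\quad\text{and}\quad\Big(\frac1{(U_0-t)(V_0-r)},\ \frac1{U_0-t}\Big).
\]
The scheme of~\cite{Li} attains the first. Hence the two ends of~\eqref{eq:old} are the relay rates at the two corners, which coincide exactly when $V_0\mid T$. In all other feasible cases the region is not a product of intervals. The bounds~\eqref{eq:ind} are from~\cite{Li}.\footnote{The statement of \cite[Theorem~1]{Li} prints $V_0/(U_0V_0-T)$ as the bound on $R_X^{(2)}$. Its scheme and its converse both give $1/(U_0V_0-T)$.} The second corner and~\eqref{eq:mix} are new.

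\item[\emph{2)}] \emph{Feasibility.} A relay that colludes with all survivors of $U_0-1$ other clusters can run the decoder of the server. The relay security proof in~\cite{Li} takes the sum of the masks over $\Sc^{(1)}$ to be independent of the masks in $\Mc_u\cup\Tc$. This fails when $\Sc^{(1)}\subseteq\Mc_u\cup\Tc$. In particular, the parameters $U_0=V_0=T=2$ of \cite[Example~2]{Li} are infeasible. If relay security is not required ($G=0$), Theorem~\ref{thm:2} shows that the inequalities of Theorem~\ref{thm:1} describe the region for all $T<U_0V_0$.

\item[\emph{3)}] \emph{Stronger security at the same rates.} The parameter $G$ affects only feasibility. Moreover, our schemes satisfy~\eqref{eq:ser} even if the server sees every message in the network, and they are secure for every input distribution.

\item[\emph{4)}] \emph{Minimum rate of one hop.} In the feasible range of Theorem~\ref{thm:3}, setting all other rates to $1$ shows that the minimum of $R_j^{(2)}$ is $1/(K_d/K_j-\lfloor T/K_j\rfloor)$.
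\end{itemize}

The proofs use one notation for both feasibility thresholds. For a child $b$ of the server, put $p_b=k_b$ in Theorem~\ref{thm:2} and $p_b=K_{d-1}$ in Theorem~\ref{thm:3}. If $b\in\pi(s)$, then $|\Sc(\pi)\cap\Mc_b|\ge p_b$, with equality when $\pi$ is minimal. Let $T^*$ be the sum of the $k_s-G$ smallest numbers $p_b$. Both theorems assert feasibility exactly when $T<T^*$.

\section{Achievability Proof of Theorems \ref{thm:1}--\ref{thm:3}}

In the second round of the scheme in~\cite{Li}, a relay forwards $V_0$ shares unchanged. We make part of the randomness local to each cluster, so that the relay can remove it before transmitting. Two examples show the idea. The proof begins in Section~\ref{sec:general}.

\subsection{Example 1: $U=V=3$, $U_0=V_0=2$, $T=1$}

Take $q=5$ and $L=2$. For each user $l$, the dealer draws a mask $N_l=(N_l(1),N_l(2))$ and one symbol $\rho_{l,u}$ for each relay $u$, all independent and uniform. For $u,v\in\{1,2,3\}$, the $v$th user of relay $u$ stores its own mask and the symbols
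\[
N_l(1)+uN_l(2)+v\rho_{l,u},\qquad l\in\Mc .
\]
In the first round, user $l$ sends $W_l+N_l$ and each relay adds the messages of its survivors.

Let a bar denote summation over $l\in\Sc^{(1)}$. In the second round, user $(u,v)$ sends $\bar N(1)+u\bar N(2)+v\bar\rho_u$. From any two such symbols, relay $u$ eliminates $\bar\rho_u$ and sends $\bar N(1)+u\bar N(2)$. Any two relays then give the server $\bar N$. The symbols $\rho_{l,u}$ hide the other users' masks from a single colluder.

The second-round rates are $(1/2,1/2)$, whereas~\cite{Li} obtains $(1/3,2/3)$. Both pairs meet~\eqref{eq:mix}, which here reads $R_X^{(2)}+R_Y^{(2)}\ge1$, with equality.

\subsection{Example 2: $U=V=4$, $U_0=V_0=3$, $T=4$}

The new corner is $(1/4,1/2)$. A mask of four symbols and two random symbols are encoded into a two-symbol share for each relay. Each relay share and one fresh random symbol are then encoded into one symbol for each user of that relay.

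One, two, or at least three colluders in a cluster learn, respectively, zero, one, or two linear combinations of the relay share. However the four colluders are distributed, they learn at most two combinations in total. These need not be coordinates of the relay shares, so the MDS property of the upper code is not enough to guarantee secrecy. We use a code in which the two random symbols protect against any two combinations that the lower code can produce.

\subsection{General Scheme}\label{sec:general}

\textbf{Share sizes.} Assign a positive integer $m_a$ to every node. For a non-leaf node $a$, define
\[
n_a=\min\Big\{\sum_{b\in\mathcal B}m_b:\ \mathcal B\subseteq\ch(a),\ |\mathcal B|=k_a\Big\},\qquad\delta_a=n_a-m_a .
\]
In this subsection we assume $\delta_a\ge0$ for all such $a$. It will be the number of random symbols introduced at $a$. For a set $\Tc$ of users, define numbers $\lambda_a$ from the leaves upward. For a user $i$, put $\lambda_i=m_i$ if $i\in\Tc$ and $\lambda_i=0$ otherwise. For any other node, put
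\begin{equation}\label{eq:lam}
\lambda_a=\min\Big\{m_a,\ \Big(\sum_{b\in\ch(a)}\lambda_b-\delta_a\Big)^+\Big\}.
\end{equation}

\textbf{Nested sharing.} Let $e=\max_a\sum_{b\in\ch(a)}m_b$. Consider the fields $F_j=\mathbb F_{q^{e^j}}$ for $0\le j\le d$, and put $F=F_d$. Thus $F_j$ has degree $e$ over $F_{j-1}$.

Let $Q=|F_{j-1}|$, and let $\beta_1,\dots,\beta_\ell\in F_j$ be linearly independent over $F_{j-1}$. We call the $\ell\times n$ matrix with rows $(\beta_h,\beta_h^Q,\dots,\beta_h^{Q^{n-1}})$, $1\le h\le\ell$, a \emph{Moore matrix of level $j$}. We use two facts.
\begin{itemize}
\item[(M1)] Such a matrix has rank $\min\{\ell,n\}$. This follows from the nonsingularity of square Moore matrices \cite[Lemma~3.51]{Lidl}.
\item[(M2)] Multiplying it on the left by a matrix over $F_{j-1}$ with independent rows gives another Moore matrix of level $j$. Indeed, $z\mapsto z^Q$ is $F_{j-1}$-linear, and the resulting combinations of the $\beta_h$ remain independent.
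\end{itemize}

For each node $a$ in layer $j\ge1$, choose a Moore matrix of level $j$ with $\sum_{b\in\ch(a)}m_b$ rows and $n_a$ columns. Split it into blocks $\mathbf A_b$ of $m_b$ rows, one for each child $b$. A \emph{seed} $\theta$ consists of a vector $\sigma_s\in F^{m_s}$ and a vector $\rho_a\in F^{\delta_a}$ for each non-leaf node $a$. Let $\Theta$ be the vector space of seeds. Define shares from the root downward by
\begin{equation}\label{eq:share}
\sigma_b=\mathbf A_b\begin{pmatrix}\rho_a\\ \sigma_a\end{pmatrix}\in F^{m_b},\qquad b\in\ch(a).
\end{equation}
Each share $\sigma_a=\sigma_a(\theta)$ is an $F$-linear function of $\theta$.

\begin{lemma}\label{lem:share}
(i) The shares of any $k_a$ children of $a$ determine $\sigma_a$.

(ii) If $\lambda_s=0$ for the set $\Tc$, there is a linear map $\psi:F^{m_s}\to\Theta$ such that $\sigma_s(\psi(z))=z$ and $\sigma_i(\psi(z))=0$ for all $z\in F^{m_s}$ and $i\in\Tc$.
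\end{lemma}

\begin{IEEEproof}
(i) The blocks of $k_a$ children form a Moore matrix with at least $n_a$ rows. By (M1) it has full column rank.

(ii) Let $\Kc_a\subseteq F^{m_a}$ be the set of values of $\sigma_a$ for which the vectors $\rho$ in the subtree of $a$ can be chosen so that $\sigma_i=0$ for all $i\in\Tc\cap\Mc_a$. We prove the following claim by induction on the layer $j$ of $a$: the set $\Kc_a$ is the kernel of a matrix $\mathbf H_a$ that has entries in $F_j$, independent rows, and at most $\lambda_a$ rows.

For a user in $\Tc$ take the identity matrix. For any other user take the matrix with no rows.

Now let $j\ge1$. The subtrees of different children use disjoint parts of the seed. Hence $\sigma\in\Kc_a$ if and only if some $\rho\in F^{\delta_a}$ satisfies
\[
\mathbf H_b\mathbf A_b\begin{pmatrix}\rho\\ \sigma\end{pmatrix}=0\qquad\text{for all }b\in\ch(a).
\]
The block-diagonal matrix with blocks $\mathbf H_b$ has entries in $F_{j-1}$ and independent rows. By (M2), stacking the matrices $\mathbf H_b\mathbf A_b$ gives a Moore matrix of level $j$ with $\ell\le\sum_b\lambda_b$ rows. Write it as $[\mathbf B\ \ \mathbf B']$, where $\mathbf B$ consists of the first $\delta_a$ columns. By (M1), $\mathbf B$ has rank $\min\{\ell,\delta_a\}$.

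Let the rows of $\mathbf E$ be a basis of the left kernel of $\mathbf B$ over $F_j$. There are $(\ell-\delta_a)^+$ of them, and they also form a basis of the left kernel over $F$. The equation $\mathbf B\rho+\mathbf B'\sigma=0$ is therefore solvable in $\rho$ if and only if $\mathbf E\mathbf B'\sigma=0$. Let $\mathbf H_a$ consist of a maximal independent set of rows of $\mathbf E\mathbf B'$. It has at most $\min\{m_a,(\ell-\delta_a)^+\}\le\lambda_a$ rows, which proves the claim.

If $\lambda_s=0$, then $\Kc_s=F^{m_s}$. So $\sigma_s$ maps the subspace $\{\theta:\sigma_i(\theta)=0\text{ for all }i\in\Tc\}$ onto $F^{m_s}$. Take $\psi$ to be a linear right inverse of this restriction.
\end{IEEEproof}

\textbf{Keys.} Let $L=e^dm_s$, and identify $\mathbb F_q^L$ with $F^{m_s}$ as a vector space over $\mathbb F_q$. The dealer draws independent uniform seeds $\theta_l\in\Theta$ for $l\in\Mc$ and sets
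\[
N_i=\sigma_s(\theta_i),\qquad Z_i=\big(N_i,\ \{\sigma_i(\theta_l)\}_{l\in\Mc}\big).
\]

\textbf{First round.} User $i$ sends $X_i^{(1)}=W_i+N_i$, and relay $a$ sends $X_a^{(1)}=\sum_{b\in\pi_1(a)}X_b^{(1)}$.

\textbf{Second round.} Put $\bar\theta=\sum_{l\in\Sc^{(1)}}\theta_l$. Each transmitting node $a$ sends $X_a^{(2)}=\sigma_a(\bar\theta)$. A user computes this by adding shares in its key. A relay computes it from the messages of its surviving children, by Lemma~\ref{lem:share}(i).

\emph{Rate:} Node $a$ transmits at rate $1$ in the first round and at rate $m_a/m_s$ in the second.

\begin{lemma}\label{lem:scheme}
Suppose that $T<T^*$ and that $\lambda_s=0$ for every $\Tc$ with $|\Tc|\le T$. Then this scheme satisfies \eqref{eq:cor}--\eqref{eq:rel}.
\end{lemma}

\begin{IEEEproof}
\emph{Correctness:} The first-round messages from $\pi_1(s)$ add up to $\Sigma_{\Sc^{(1)}}+\sigma_s(\bar\theta)$. The server obtains $\sigma_s(\bar\theta)$ from the second round by Lemma~\ref{lem:share}(i), and subtracts it.

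\emph{Server security:} Fix a run and a set $\Tc$, and put
\[
\Omega=\big(\{W_l+N_l\}_{l\in\Mc},\ \bar\theta,\ Z_\Tc\big).
\]
Every message in the network is a function of $\Omega$. Let $w$ and $w'$ be two values of $W$ that agree on $\Tc$ and have the same sum over $\Sc^{(1)}$. With $\psi$ from Lemma~\ref{lem:share}(ii), define
\[
\theta_l'=\theta_l+\psi(w_l-w_l'),\qquad l\in\Mc .
\]
This translation preserves the uniform distribution of the seeds. Moreover, $\Omega$ takes the same value at $(w',\theta')$ as at $(w,\theta)$:
\begin{itemize}
\item $w_l'+\sigma_s(\theta_l')=w_l+\sigma_s(\theta_l)$ for every $l$;
\item $\bar\theta'=\bar\theta$, because $\psi$ is linear and the two sums agree;
\item for $i\in\Tc$, we have $\theta_i'=\theta_i$ and $\sigma_i(\theta_l')=\sigma_i(\theta_l)$ for every $l$, so $Z_i$ is unchanged.
\end{itemize}
Thus the law of $\Omega$ given $W=w$ depends only on $w_\Tc$ and on the sum over $\Sc^{(1)}$. This says that $I(W;\Omega\mid\Sigma_{\Sc^{(1)}},W_\Tc)=0$. Since $\Omega$ contains $Z_\Tc$, the chain rule gives $I(W;\Omega\mid\Sigma_{\Sc^{(1)}},C_\Tc)=0$, and~\eqref{eq:ser} follows.

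\emph{Relay security:} The set $\Mc_\Gc$ meets the subtrees of at most $G$ children of the server. Hence $|\Sc^{(1)}\setminus\Mc_\Gc|\ge T^*>T$, and there is a user $i^*\in\Sc^{(1)}\setminus(\Mc_\Gc\cup\Tc)$. Let $\Omega^*$ be $\Omega$ without the entry $W_{i^*}+N_{i^*}$. It determines $\{O_a\}_{a\in\Gc}$, and its law given $W=w$ does not depend on $w_{i^*}$.

If $w$ and $w'$ agree on $\Tc$, we can change $w'_{i^*}$ so that their sums over $\Sc^{(1)}$ agree as well. By the preceding argument, the law of $\Omega^*$ given $W=w$ therefore depends only on $w_\Tc$. So $I(W;\Omega^*\mid W_\Tc)=0$, and the chain rule gives~\eqref{eq:rel}.
\end{IEEEproof}

It remains to choose the share sizes. It suffices that $\delta_a\ge0$ at every relay and that
\begin{equation}\label{eq:goal}
n_s-\sum_{b\in\ch(s)}\lambda_b\ge m_s\qquad\text{whenever }|\Tc|\le T,
\end{equation}
because~\eqref{eq:goal} gives both $\delta_s\ge0$ and $\lambda_s=0$. The sum runs over all children of the server, so the colluders may occupy more than $k_s$ subtrees.

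Assume $T<T^*$ for the rest of this section. Each claimed region consists of positive tuples and is preserved when a coordinate increases. Its rational points are thus dense in it, and we need only achieve those.

\subsection{Share Sizes for Theorem~\ref{thm:2}}

Let $(R_X^{(2)},R_Y^{(2)})=(x/m,y/m)$ satisfy~\eqref{eq:het}, where $x,y,m$ are positive integers. Give size $m$ to the server, size $x$ to every user, and size $m_u=\min\{y,k_ux\}$ to relay $u$. Then $\delta_u=(k_ux-y)^+$ and $m_u+\delta_u=k_ux$. Both $m_u$ and $\delta_u$ are nondecreasing in $u$, and $n_s=\sum_{u\le U_0}m_u$.

Fix $\Tc$ with $|\Tc|\le T$, and put
\[
\Lambda=\sum_{u=1}^U\lambda_u,\qquad\Dc=\{u:\ \delta_u=0\text{ or }\lambda_u>0\},\qquad h=|\Dc| .
\]
Outside $\Dc$ we have $\lambda_u=0$. For $u\in\Dc$, equation~\eqref{eq:lam} gives $\lambda_u\le|\Tc\cap\Mc_u|\,x-\delta_u$. Hence
\begin{equation}\label{eq:b1}
\Lambda\le Tx-\sum_{u\in\Dc}\delta_u\le Tx-\sum_{u\le h}\delta_u .
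\end{equation}
The relays with $\delta_u=0$ form an initial segment of $1,\dots,U$ that is contained in $\Dc$, and all other relays have $m_u=y$. It follows that $m_u=y$ for $u>h$, and that
\begin{equation}\label{eq:b2}
\Lambda\le\sum_{u\in\Dc}m_u=\sum_{u\le h}m_u .
\end{equation}

If $h\ge U_0$, then~\eqref{eq:b1} gives $n_s-\Lambda\ge(P_{U_0}-T)x$. This is at least $m$ by the last inequality in~\eqref{eq:het}. If $h<U_0$, then \eqref{eq:b1}, \eqref{eq:b2} and~\eqref{eq:het} give
\[
n_s-\Lambda=(U_0-h)y+\Big(\sum_{u\le h}m_u-\Lambda\Big)\ge(U_0-h)y+(P_h-T)^+x\ge m .
\]
So~\eqref{eq:goal} holds. Since $m_u\le y$, the rates $(x/m,y/m)$ are achievable with first-round rates $1$.

\subsection{Share Sizes for Theorem~\ref{thm:3}}

Let the rates $R_j^{(2)}=m_j/m$ satisfy~\eqref{eq:deep}, where $m$ and the $m_j$ are positive integers. In this subsection $m_j$ and $\delta_j$ are indexed by layers.

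We may assume that $m_j\le\kappa_jm_{j-1}$ for $1\le j<d$. To see this, take $j=1,\dots,d-1$ in turn, and lower $m_j$ to $\kappa_jm_{j-1}$ if it is larger. After such a step, the inequality for $c$ is the former inequality for the vector in which $(c_{j-1},c_j)$ is replaced by $(c_{j-1}+\kappa_jc_j,0)$. That vector has the same value of $\sum_ic_iK_i$, so~\eqref{eq:deep} remains true.

Give size $m$ to the server and size $m_j$ to every node in layer $j<d$. Then $\delta_j=\kappa_jm_{j-1}-m_j\ge0$ for $1\le j<d$, and $n_s=\kappa_dm_{d-1}$. Define functions on the nonnegative integers by $f_0(\tau)=\tau m_0$ and, for $1\le j<d$,
\begin{equation}\label{eq:f}
f_j(gK_j+\tau)=gm_j+\big(f_{j-1}(\tau)-\delta_j\big)^+,\qquad g\in\mathbb Z_{\ge0},\quad 0\le\tau<K_j .
\end{equation}
These functions describe colluders who fill one minimal subtree after another. Part (i) of the next lemma will show that no other placement gives a larger total in~\eqref{eq:lam}. Part (ii) relates this placement to an inequality in~\eqref{eq:deep}.

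\begin{lemma}\label{lem:f}
Let $0\le j<d$.

(i) The function $f_j$ is nondecreasing, $f_j(0)=0$, and $f_j(\tau)+f_j(\tau')\le f_j(\tau+\tau')$ for all $\tau,\tau'\ge0$.

(ii) For integers $n\ge1$ and $0\le\tau<nK_j$, there are integers $c_0,\dots,c_j\ge0$ with
\[
\sum_{i\le j}c_iK_i\ge nK_j-\tau\qquad\text{and}\qquad\sum_{i\le j}c_im_i=nm_j-f_j(\tau).
\]
\end{lemma}

\begin{IEEEproof}
We use induction on $j$. For $j=0$, part (i) is clear and part (ii) holds with $c_0=n-\tau$. Let $j\ge1$.

(i) By definition, $f_i(\tau+K_i)=f_i(\tau)+m_i$ for every $i$. In particular,
\begin{equation}\label{eq:per}
f_{j-1}(\tau+K_j)=f_{j-1}(\tau)+m_j+\delta_j .
\end{equation}
Clearly $f_j(0)=0$, and $f_j$ is nondecreasing on $0\le\tau<K_j$. On that range $f_{j-1}(\tau)\le f_{j-1}(K_j)=m_j+\delta_j$, so $f_j(\tau)\le m_j=f_j(K_j)$. Hence $f_j$ is nondecreasing everywhere.

For the last inequality in (i), subtracting $K_j$ from $\tau$ or $\tau'$ lowers both sides by $m_j$. We may thus assume $\tau,\tau'<K_j$. If $f_j(\tau)$ or $f_j(\tau')$ is zero, monotonicity suffices. Otherwise the induction hypothesis gives
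\[
f_j(\tau)+f_j(\tau')\le f_{j-1}(\tau+\tau')-2\delta_j .
\]
If $\tau+\tau'<K_j$, the right side is at most $f_j(\tau+\tau')$, since $\delta_j\ge0$. If $\tau+\tau'\ge K_j$, then by~\eqref{eq:per} it equals $m_j+f_{j-1}(\tau+\tau'-K_j)-\delta_j$. By~\eqref{eq:f} this is again at most $f_j(\tau+\tau')$.

(ii) Write $\tau=gK_j+\tau'$ with $0\le g<n$ and $0\le\tau'<K_j$. Then
\[
nm_j-f_j(\tau)=(n-g-1)m_j+\min\{m_j,\ \kappa_jm_{j-1}-f_{j-1}(\tau')\}.
\]
If the minimum is $m_j$, take $c_j=n-g$ and all other $c_i=0$. Otherwise take $c_j=n-g-1$, and obtain $c_0,\dots,c_{j-1}$ from the induction hypothesis for the pair $(\kappa_j,\tau')$. In both cases $\sum_ic_im_i$ has the required value, and $\sum_ic_iK_i\ge(n-g)K_j-\tau'=nK_j-\tau$.
\end{IEEEproof}

Fix $\Tc$ with $|\Tc|\le T$, and put $\tau_a=|\Tc\cap\Mc_a|$. We claim that $\lambda_a\le f_j(\tau_a)$ for every node $a$ in layer $j<d$. This is clear for users. Let $j\ge1$. If $\tau_a\ge K_j$, then $\lambda_a\le m_j\le f_j(\tau_a)$. If $\tau_a<K_j$, induction and Lemma~\ref{lem:f}(i) give $\sum_{b\in\ch(a)}\lambda_b\le f_{j-1}(\tau_a)$, and the claim follows from \eqref{eq:lam} and~\eqref{eq:f}.

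Applying Lemma~\ref{lem:f}(i) once more gives $\sum_{b\in\ch(s)}\lambda_b\le f_{d-1}(T)$. Since $T<K_d$, Lemma~\ref{lem:f}(ii) applies with $j=d-1$, $n=\kappa_d$ and $\tau=T$. It provides a vector $c$ with $\sum_jc_jK_j\ge K_d-T$ and
\[
n_s-\sum_{b\in\ch(s)}\lambda_b\ge\kappa_dm_{d-1}-f_{d-1}(T)=\sum_{j<d}c_jm_j\ge m ,
\]
where the last step is~\eqref{eq:deep}. This proves~\eqref{eq:goal} and completes the achievability proof.

\section{Converse Proof of Theorems \ref{thm:1}--\ref{thm:3}}

Fix any scheme that satisfies \eqref{eq:cor}--\eqref{eq:rel}. All second-round bounds come from the following lemma, in which the cut $\Cc$ may contain nodes from different layers. Let $j(a)$ denote the layer of node $a$.

\begin{lemma}\label{lem:cut}
Let $\pi$ be a minimal pattern, and let $\Tc\subseteq\Sc(\pi)$ with $|\Tc|\le T$. Let $\Cc$ be a set of nodes other than $s$, all connected under $\pi$, such that $\Sc(\pi)\subseteq\Tc\cup\Mc_\Cc$. Then $\sum_{a\in\Cc}R^{(2)}_{j(a)}\ge1$.
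\end{lemma}

\begin{IEEEproof}
Define $\pi_1$ by $\pi_1(s)=\pi(s)$ and $\pi_1(a)=\ch(a)$ for every relay $a$. Put $\Sc=\Sc(\pi_1)$. Since every threshold is smaller than the number of children,
\begin{equation}\label{eq:chain}
\Tc\subseteq\Sc(\pi)\subsetneq\Sc\subsetneq\Mc .
\end{equation}
In the run $(\pi_1,\pi)$, let $A=\{X_b^{(1)}\}_{b\in\pi(s)}$ and $B=\{X_a^{(2)}\}_{a\in\Cc}$.

The same messages $A$ are sent in the run without dropouts. Server security in that run gives $I(W;A\mid\Sigma_\Mc,C_\Tc)=0$. Therefore
\begin{equation}\label{eq:hidden}
H(\Sigma_\Sc\mid A,C_\Tc)\ge H(\Sigma_\Sc\mid A,\Sigma_\Mc,C_\Tc)=H(\Sigma_\Sc\mid\Sigma_\Mc,C_\Tc)=L .
\end{equation}
The last equality holds because, by~\eqref{eq:chain}, the sums $\Sigma_\Sc$ and $\Sigma_{\Mc\setminus\Sc}$ are independent and uniform given $C_\Tc$.

Return to the run $(\pi_1,\pi)$. Suppose that $a\ne s$ is connected under $\pi$ and has no proper ancestor in $\Cc$. We show by induction on the layer that $X_a^{(2)}$ is a function of $(B,C_\Tc)$. This is clear if $a\in\Cc$. If $a\notin\Cc$ is a user, then $a\in\Tc$. If $a\notin\Cc$ is a relay, the induction hypothesis applies to every $b\in\pi(a)$, and these messages determine $X_a^{(2)}$.

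In particular, $(B,C_\Tc)$ determines $\{X_b^{(2)}\}_{b\in\pi(s)}$. Correctness now gives $H(\Sigma_\Sc\mid A,B,C_\Tc)=0$. Together with~\eqref{eq:hidden}, this yields
\[
L\le I(\Sigma_\Sc;B\mid A,C_\Tc)\le H(B)\le\sum_{a\in\Cc}L_{j(a)}^{(2)} ,
\]
as required.
\end{IEEEproof}

\subsection{Infeasibility When $T\ge T^*$}

Order the children $b_1,b_2,\dots$ of the server by nondecreasing $p_b$. Take a minimal pattern $\pi$ with $\pi(s)=\{b_1,\dots,b_{k_s}\}$. Let $\Tc$ consist of the connected users below the first $k_s-G$ of these relays, and let $\Gc$ consist of the other $G$ relays in $\pi(s)$. Then $|\Tc|=T^*\le T$.

If $G=0$, then $\Tc=\Sc(\pi)$. Lemma~\ref{lem:cut} with $\Cc=\emptyset$ gives $0\ge1$, a contradiction.

If $G\ge1$, consider the run $(\pi,\pi)$. Both messages of each relay in $\pi(s)\setminus\Gc$ are functions of $C_\Tc$. Both messages of each $a\in\Gc$ are functions of $O_a$. By~\eqref{eq:cor}, the variables $\{O_a\}_{a\in\Gc}$ and $C_\Tc$ thus determine $\Sigma_{\Sc(\pi)}$. The set $\Sc(\pi)$ contains a user in $\Mc_\Gc$, and this user is not in $\Tc$. Hence
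\[
I\big(W;\{O_a\}_{a\in\Gc}\mid C_\Tc\big)\ge H\big(\Sigma_{\Sc(\pi)}\mid C_\Tc\big)=L ,
\]
which contradicts~\eqref{eq:rel}.

\subsection{Converse for the First-Round Rates}

This is the argument of~\cite{ZhaoSun,Li}, applied to an arbitrary node $a\ne s$. Let nothing drop in the first round. In the second round, remove only $a$ from the surviving children of its parent. All messages in~\eqref{eq:cor} are then functions of $X_a^{(1)}$ and $C_{\Mc\setminus\Mc_a}$. Consequently,
\[
L=H\big(\Sigma_\Mc\mid C_{\Mc\setminus\Mc_a}\big)\le H\big(X_a^{(1)}\big)\le L^{(1)}_{j(a)} .
\]
So every first-round rate is at least $1$.

\subsection{Converse for the Second-Round Rates in Theorem~\ref{thm:2}}

Fix $0\le h\le U_0$ and a minimal pattern $\pi$ with $\pi(s)=\{1,\dots,U_0\}$. Relays $1,\dots,h$ have $P_h$ connected users in total. Put $\min\{T,P_h\}$ of them in $\Tc$. Let $\Cc$ consist of the other $(P_h-T)^+$ of these users, together with relays $h+1,\dots,U_0$. Lemma~\ref{lem:cut} gives~\eqref{eq:het}.

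\subsection{Converse for the Second-Round Rates in Theorem~\ref{thm:3}}

Let $T<T^*$, so that $K_d-T>0$. Rates are nonnegative, so it suffices to prove~\eqref{eq:deep} when $c$ is coordinatewise minimal subject to $n:=\sum_jc_jK_j\ge K_d-T$. Let $j_0$ be the smallest index with $c_{j_0}>0$. Minimality gives $n-K_{j_0}<K_d-T\le K_d$. Both $n$ and $K_d$ are multiples of $K_{j_0}$, so $n\le K_d$.

Take a minimal pattern and list its $K_d$ connected users in depth-first order. The connected nodes of layer $j$ divide this list into consecutive blocks of length $K_j$. Starting from the left, select $c_{d-1}$ blocks of layer $d-1$, then $c_{d-2}$ blocks of layer $d-2$, and so on. Each selection starts at a block boundary of its layer, because $K_j$ divides $K_{j'}$ for $j\le j'$. All selections fit, because $n\le K_d$.

Let $\Cc$ be the set of nodes of the selected blocks, and let $\Tc$ consist of the remaining $K_d-n\le T$ connected users. Lemma~\ref{lem:cut} gives~\eqref{eq:deep}.

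All the inequalities proved in this section are preserved under closure. This completes the proofs of Theorems \ref{thm:2} and~\ref{thm:3}, and hence of Theorem~\ref{thm:1}.

\section{Conclusion}

We determined the feasibility threshold and the full communication rate region for the two-round HSA problem of~\cite{Li}. The gap in~\eqref{eq:old} reflects a tradeoff between the hops: users can send additional cluster-local randomness, which their relay removes before it transmits. The same construction is optimal for unequal clusters in two hops, and for trees of any depth with one threshold per layer.

We did not optimize the key sizes or the input length. Other remaining questions concern a separate rate for every link, deeper trees with unequal thresholds inside a layer, and relays that may reuse first-round messages in the second round.

\end{document}
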